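\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem*{theoremnamed}{Theorem}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\ind}{\mathbf{1}_{S_n}}

\begin{document}
\title{A Counting Proof of the First-Stage Bound for Peers-of-Peers Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Peer effects are often estimated by using the characteristics of friends of friends as instruments. For Erd\H{o}s--R\'enyi networks with expected degree $d_n$, \citet{cc} bound the variance-normalized covariance between this instrument and the endogenous regressor by a constant times $(d_n+d_n^3/n)^{-1/2}$. We prove their bound by counting paths of length two. In a stable network, each path adds at most a constant to the covariance and at least a constant to the variance. The only fact needed about the random graph is its expected number of such paths. The argument gives the stronger rate $\min\{1,d_n^{-2}\}$, with explicit constants, for every $n\ge3$. In particular, the ratio stays bounded as the network becomes sparse.
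\end{abstract}

\section{Introduction}\label{S1}

People respond to their peers, and their peers respond to them. This simultaneity is the central obstacle to measuring social effects \citep{manski}. Consider the linear model
\begin{equation}\label{eq:model}
\Y=\alpha\iota+\beta\G\Y+\gamma\X+\delta\G\X+\varepsilon,
\end{equation}
where $\G$ is the adjacency matrix of a network of $n$ agents, $\Y$ collects their outcomes, $\X$ their characteristics, and $\iota$ is a vector of ones. The regressor $\G\Y$ is endogenous, and \citet{bdf} proposed to instrument it with the characteristics of agents two links away.

\citet{cc}, henceforth CC, ask how the resulting first stage depends on network density. Let $\G^{(2)}$ be $\G^2$ with its diagonal set to zero. Their main theoretical result (Proposition 1) concerns Erd\H{o}s--R\'enyi graphs with link probability $p_n=d_n/n$. It states that, if the largest eigenvalue of $\G$ satisfies the stability condition $\lambda_1(\G)<1/|\beta|$, then for some $c<\infty$ and all large $n$,
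\begin{equation}\label{eq:cc}
\left|\frac{\frac1n\operatorname{Cov}(\G^{(2)}\X,\G\Y)}{\frac1n\operatorname{Var}(\G^{(2)}\X)}\right|
\le\frac{c}{\sqrt{d_n+d_n^3/n}}.
\end{equation}

In this paper, we derive \eqref{eq:cc} from one observation: the entries of $\G^{(2)}$ are counts, and a count is at most its own square. The covariance is a linear combination of these entries with bounded coefficients, while the variance is proportional to the sum of their squares. Both can therefore be compared with the plain sum of the entries, which is the number of paths of length two. A stable network has $O(n)$ such paths, and an Erd\H{o}s--R\'enyi network has about $nd_n^2$ on average. This gives the rate $\min\{1,d_n^{-2}\}$, which improves on \eqref{eq:cc} both when $d_n\to0$ and when $d_n\to\infty$.

As a by-product, we clarify the role of stability. It is a condition on a random matrix, so it can be imposed on population moments in more than one way, and we treat these ways in turn. We also show that the uniform stability margin used implicitly by CC cannot be removed. These additions are not needed for the proof of the bound.

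Section~\ref{S2} compares our argument with earlier work. Section~\ref{S3} states and discusses the results, and Section~\ref{S4} concludes. The proofs are in Appendix~\ref{SA}.

\section{Related Literature}\label{S2}

The identification conditions of \citet{bdf} do not ensure that peer effects can be estimated precisely. \citet{hl} show that the peer-effect regressors become asymptotically collinear when covariates are independent of the network and the minimum degree grows. \citet{wj} study bias and convergence rates in nearly regular networks, and contrast peer averages with peer sums. They control traces of network matrices by the Cauchy--Schwarz inequality in the Frobenius norm.

The closest work is CC, whose proof of \eqref{eq:cc} is the only one we know. They expand the reduced form in a Neumann series and write the covariance and variance as expected traces. They then apply a three-factor trace inequality, sum the series in the Frobenius norm, and use Cauchy--Schwarz over the distribution of the graph. Finally, they find the binomial law of the entries of $\G^{(2)}$, compute its second moment, and simplify the resulting ratio by a Taylor expansion.

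We keep their starting point, the two moment identities \eqref{eq:moments} below, and rederive it. The later steps are replaced by an entrywise comparison and one first moment. The comparison also explains the better sparse rate. The Frobenius estimate brings in $\|\G\|_F$, which counts every link, including isolated links that play no part in the instrument. Our estimate involves only pairs of agents with a common friend.

The ingredients are standard. In particular, the bound $\iota'\G^2\iota\le n\lambda_1(\G)^2$ is the Rayleigh-quotient inequality associated with \citet{hof}. A theorem of \citet{shearer} is used only for the counterexample in Proposition~\ref{prop:margin}.

\section{The First Stage in Random Graph Models}\label{S3}

\subsection{Model}

The matrix $\G$ is symmetric, with entries in $\{0,1\}$ and zero diagonal. The scalars $\alpha,\beta,\gamma,\delta$ in \eqref{eq:model} do not depend on $n$. Write
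\[
\B:=\G^{(2)}=\G^2-\operatorname{diag}(\G^2),\qquad \Z:=\B\X .
\]
For $i\ne j$, the entry $B_{ij}$ is the number of common friends of $i$ and $j$. From the assumptions of CC on covariates and errors, we need only the following.

\begin{assumption}\label{A1}
(i) The $X_i$ are i.i.d., independent of $\G$, with mean zero and variance $\sigma_x^2\in(0,\infty)$. (ii) $\E[\varepsilon\mid\X,\G]=0$, and the products $X_i\varepsilon_j$ are integrable, so that the covariance exists.
\end{assumption}

Since $\E[\Z]=0$, the covariance and variance in \eqref{eq:cc}, as CC define them, are $\E[\Z'\G\Y]$ and $\E[\Z'\Z]$.

\subsection{Stability}

Under the Erd\H{o}s--R\'enyi law with $p_n>0$, the complete graph has positive probability, and its largest eigenvalue is $n-1$. For $\beta\ne0$ and large $n$, stability therefore cannot hold almost surely. To obtain a statement with content for every $n$, we name the event on which it holds.

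\begin{assumption}\label{A2}
There is a constant $L>0$ with $|\beta|L<1$ such that, for each $n$, $S_n$ is an event determined by $\G$ on which $\lambda_1(\G)\le L$.
\end{assumption}

We require \eqref{eq:model} to hold only on $S_n$, and define
\[
r_n:=\frac{\E[\ind\Z'\G\Y]}{\E[\Z'\Z]},
\qquad
K:=\frac{L(|\gamma|+|\delta|L)}{1-|\beta|L}.
\]
The ratio $r_n$ is the quantity that the argument of CC controls: they use stability in the numerator and evaluate the denominator under the Erd\H{o}s--R\'enyi law. They also treat $(1-|\beta|\lambda_1(\G))^{-1}$ as bounded by a constant, which is the margin in Assumption~\ref{A2}.\footnote{Their condition and their constant both involve $1/|\beta|$, so $\beta\neq0$ is understood. Some restriction is needed at $\beta=0$: if $\beta=\gamma=0$ and all graphs are allowed, the ratio in \eqref{eq:cc} equals $\delta$ for every $d_n$, by \eqref{eq:moments}.}

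When $S_n$ has probability one, $r_n$ is exactly the ratio in \eqref{eq:cc}. The literal hypothesis of CC is a special case. Indeed, if $\lambda_1(\G)<1/|\beta|$ almost surely, then $n-1<1/|\beta|$. We may then take $S_n$ to be the sure event and $L$ the largest integer strictly below $1/|\beta|$.

\subsection{Theoretical Results}

\begin{prop}[First-stage bound in Erd\H{o}s--R\'enyi graphs]\label{prop:main}
Let $\G$ be the adjacency matrix of $G(n,p_n)$, with $p_n\in(0,1]$ and $d_n=np_n$. Under Assumptions~\ref{A1} and~\ref{A2}, for every $n\ge3$,
\begin{equation}\label{eq:main}
|r_n|\;\le\;K\min\left\{1,\frac{9L^2}{d_n^2}\right\}\;\le\;\frac{K(1+3L)}{\sqrt{d_n+d_n^3/n}} .
\end{equation}
\end{prop}

Thus \eqref{eq:cc} holds with $c=K(1+3L)$, with no restriction on the sequence $p_n$ or on the signs of the parameters.

One may prefer to condition both moments on stability. Whenever $\E[\ind\Z'\Z]>0$, let
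\[
\tilde r_n:=\frac{\E[\Z'\G\Y\mid S_n]}{\E[\Z'\Z\mid S_n]} .
\]
If $S_n$ consists of a single graph, this is the ratio conditional on the observed network. The same comparison applies.

\begin{cor}[Conditioning on stability]\label{cor:cond}
Let Assumptions~\ref{A1} and~\ref{A2} hold, with $n\ge3$ and $\E[\ind\Z'\Z]>0$.
\begin{enumerate}
\item[(i)] For any distribution of $\G$, $|\tilde r_n|\le K$. If $\beta,\gamma,\delta\ge0$, then also $\tilde r_n\ge\beta\gamma+\delta$.
\item[(ii)] For $G(n,p_n)$, if $\Pr(S_n)\ge e^{-\kappa n}$ for a constant $\kappa\ge0$, then
\[
|\tilde r_n|\le\frac{K(1+3L+6\kappa)}{\sqrt{d_n+d_n^3/n}} .
\]
\end{enumerate}
\end{cor}

Consider first sparse networks, with $d_n\to0$. The right side of \eqref{eq:cc} then diverges, and CC describe the ratio itself as diverging. Proposition~\ref{prop:main} and Corollary~\ref{cor:cond}(i) show that, under Assumption~\ref{A2}, it does not. The normalized variance of the instrument vanishes, but the covariance vanishes at least as fast. The instrument may still be weak, since weakness also depends on sampling noise.

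When $d_n\to\infty$, the ratio $r_n$ tends to zero because stable graphs account for a vanishing share of the expected number of paths. The conditional ratio need not tend to zero. With positive parameters it stays above $\beta\gamma+\delta$, so it satisfies \eqref{eq:cc} if and only if $d_n$ is bounded. This is why Corollary~\ref{cor:cond}(ii) excludes conditioning events that are more than exponentially rare.

\subsection{Near-Boundary Instability}

For a fixed $n$ there are finitely many graphs, so the strict inequality $\lambda_1(\G)<1/|\beta|$ already provides an admissible $L$. Assumption~\ref{A2} adds only that $L$ does not depend on $n$. No proof of the bound for $r_n$ or $\tilde r_n$ can dispense with this.

\begin{prop}[The stability margin is necessary]\label{prop:margin}
Let $\G$ be the adjacency matrix of $G(n,p_n)$ for any sequence $p_n\in(0,1)$. Let Assumption~\ref{A1} hold, and set $\gamma=0$ and $\delta=1$. There is a $\beta\in[1/4,1/3]$ such that, with $S_n=\{\lambda_1(\G)<1/\beta\}$,
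\[
\limsup_{n\to\infty}\sqrt{d_n}\,r_n=\limsup_{n\to\infty}\sqrt{d_n}\,\tilde r_n=\infty .
\]
\end{prop}

\section{Conclusion}\label{S4}

The first-stage bound of CC follows from comparing the covariance and the variance with the number of paths of length two. The comparison yields a sharper rate, and it shows that the ratio is bounded for every distribution of uniformly stable networks. As in their Proposition 1, our results concern the non-residualized ratio and the unscaled adjacency matrix. We have not revisited their separate results on scaled networks or on robust inference.

\appendix
\section{Proofs and Additional Results}\label{SA}

\subsection{Proof of the Main Bound}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
On $S_n$ we have $\|\G\|_2=\lambda_1(\G)\le L$, since $\G$ is symmetric and nonnegative. Solving \eqref{eq:model} gives
\[
\G\Y=\M\X+\G(\I-\beta\G)^{-1}(\alpha\iota+\varepsilon),
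\qquad
\M:=\G(\I-\beta\G)^{-1}(\gamma\I+\delta\G),
\]
and $|M_{ij}|\le\|\M\|_2\le K$. Given $\G$, Assumption~\ref{A1} says that $\X$ has mean zero, has covariance matrix $\sigma_x^2\I$, and is uncorrelated with $\varepsilon$. Hence
\begin{equation}\label{eq:moments}
\E[\Z'\G\Y\mid\G]=\sigma_x^2\sum_{i,j}B_{ij}M_{ij}\ \text{ on }S_n,
\qquad
\E[\Z'\Z\mid\G]=\sigma_x^2\sum_{i,j}B_{ij}^2 .
\end{equation}
Let $W:=\sum_{i,j}B_{ij}$, the number of ordered paths of length two. Each $B_{ij}$ is a nonnegative integer, so $B_{ij}^2\ge B_{ij}$, and
\begin{equation}\label{eq:key}
\big|\E[\Z'\G\Y\mid\G]\big|\le\sigma_x^2KW\ \text{ on }S_n,
\qquad
\E[\Z'\Z\mid\G]\ge\sigma_x^2W .
\end{equation}
On $S_n$ we have $W\le\iota'\G^2\iota\le nL^2$, while $\E[W]=n(n-1)(n-2)p_n^2\ge nd_n^2/9$. Therefore
\[
|r_n|\le K\,\frac{\E[\ind W]}{\E[W]}\le K\min\left\{1,\frac{9L^2}{d_n^2}\right\}.
\]
The minimum is at most $1$ and at most $3L/d_n$, hence at most $(1+3L)/(1+d_n)$. Since $d_n\le n$, we have $1+d_n\ge\sqrt{d_n+d_n^3/n}$, and \eqref{eq:main} follows.
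\end{proof}

\subsection{Proofs of the Supplementary Results}

\begin{proof}[Proof of Corollary~\ref{cor:cond}]
(i) The inequalities \eqref{eq:key} do not use the distribution of $\G$. Averaging both over $S_n$ gives $|\tilde r_n|\le K$. On $S_n$ we also have
\begin{equation}\label{eq:series}
\M=\gamma\G+(\beta\gamma+\delta)\sum_{k\ge0}\beta^k\G^{k+2}.
\end{equation}
If $\beta,\gamma,\delta\ge0$, this gives $M_{ij}\ge(\beta\gamma+\delta)B_{ij}$, and the lower bound follows from \eqref{eq:moments}.

(ii) Let $m$ be the number of links. On $S_n$, $2m=\iota'\G\iota\le nL$. By Markov's inequality and $n-1\ge2n/3$,
\[
e^{-\kappa n}\le\Pr(S_n)\le2^{nL/2}\,\E[2^{-m}]
=2^{nL/2}\Big(1-\frac{p_n}{2}\Big)^{n(n-1)/2}
\le\exp\Big(\frac{nL}{2}-\frac{nd_n}{6}\Big).
\]
Thus $\sqrt{d_n+d_n^3/n}\le1+d_n\le1+3L+6\kappa$. Combine this with (i).
\end{proof}

The counterexample uses the following result, also stated as Theorem 6 of \citet{jp}.

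\begin{theoremnamed}[\citealp{shearer}]
Every real number $\lambda\ge\sqrt{2+\sqrt5}$ is the limit of the largest adjacency eigenvalues of a sequence of finite graphs.
\end{theoremnamed}

\begin{proof}[Proof of Proposition~\ref{prop:margin}]
For $t\in[3,4]$, write $r_n(t)$ for the ratio with $\beta=1/t$ and $S_n=\{\lambda_1(\G)<t\}$. Equations \eqref{eq:moments} and \eqref{eq:series} hold for each graph in $S_n$. They show that every such graph makes a nonnegative contribution to the numerator. In particular $\tilde r_n\ge r_n$, so it suffices to treat $r_n$.

Let $H$ be a connected graph with largest eigenvalue $\lambda\in(3,4)$. Fix any $n$ at least as large as its number of nodes, and pad $H$ with isolated nodes. By the Perron--Frobenius theorem, $\lambda$ is a simple eigenvalue, with a unit eigenvector $v$ that is positive on $H$ and zero elsewhere. For this graph $\M=\G^2(\I-\G/t)^{-1}$, so as $t\downarrow\lambda$,
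\[
(1-\lambda/t)\sum_{i,j}B_{ij}M_{ij}\longrightarrow\lambda^2\,v'\B v .
\]
The limit is positive because $H$ contains a path of length two. This graph has positive probability, and the denominator of $r_n(t)$ does not depend on $t$. Hence $r_n(t)\to\infty$ as $t\downarrow\lambda$.

Start from $J_0=[3,4]$ and $n_0=3$. Given a closed interval $J_{k-1}\subseteq[3,4]$ of positive length, Shearer's theorem provides a graph $H$ whose largest eigenvalue lies in its interior. Passing to a component, we may take $H$ connected. Choose $n_k$ larger than both $n_{k-1}$ and the number of nodes of $H$. By the previous paragraph, there is a closed interval $J_k\subset J_{k-1}$ of positive length on which $\sqrt{d_{n_k}}\,r_{n_k}(t)\ge k$. The nested intervals $J_k$ have a common point $t$, and $\beta=1/t$ has the required property.
\end{proof}

\end{document}
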